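# Quadratic convergence at degenerate stationary points in a trust-region method with two subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trust-region method with two subproblems of Tang and Yuan has a local convergence theory only for positive definite Hessians. We replace its Newton step by a deflated Newton step, computed from gradients and Hessians with the help of random directions, and remove this restriction. Let $f$ be infinitely differentiable with a bounded initial level set, and suppose that $\|\nabla f(x)\|\ge c\|x-x^*\|^p$ near a limit point $x^*$ of the iterates. With probability one, every sufficiently late iteration squares the gradient norm and uses at most $(2p)^{O(p)}$ evaluations, whatever the number of variables. The method is told neither $p$ nor any rank. If $f$ is also convex near $x^*$, a variant needs only $O(p^3\log 2p)$ evaluations. For every real-analytic function with a bounded initial level set, a nonmonotone variant converges R-quadratically to a stationary point with probability one, even if the stationary points are not isolated. All rates are asymptotic and assume exact arithmetic.

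**Mathematical subject classification:** Primary: 65K05; Secondary: 90C30, 65H10.

**Key words:** trust-region, two subproblems, singular Hessian, deflation, quadratic convergence.

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ is a smooth function with gradient $g$ and Hessian $H$. Methods for (1) usually combine a safe step, which gives global convergence, with the Newton step, which gives fast local convergence. Tang and Yuan [18] make this division explicit. Their method switches between a trust-region subproblem and an unconstrained subproblem, so that the trust region does not hold back Newton steps in convex basins.

Their local theorem assumes that $H(x^*)$ is positive definite at the limit $x^*$. This cannot be dropped for their method, even in a convex basin. For $f(x)=x^4$ none of its steps is longer than the Newton step, so $|x_{k+1}|\ge\frac23|x_k|$. We ask whether a different second subproblem can give quadratic convergence at an arbitrary degenerate solution, for the price of a bounded number of Newton steps.

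Singular problems have been studied for a long time. Under regularity conditions on higher derivatives, Newton's method converges linearly from suitable regions and can be accelerated (see [3, 8]). The $p$-factor method (see [17]) regains quadratic convergence from directional derivatives, but assumes a regularity condition and uses projectors defined at the solution. Fast convergence to non-isolated minimizers is known under a Lipschitzian error bound or the Polyak–Łojasiewicz inequality (see [14, 15]), and both exclude $x^4$. Tensor methods of sufficiently high order are superlinear on uniformly convex functions (see [5]), but use full derivative tensors.

The closest work is deflation, which adds derivatives to a singular system until it becomes regular (see [4, 6, 12, 13]). It restores local quadratic convergence at zeros that are isolated over $\mathbb C$, and it extends to non-isolated zeros (see [10]). The guarantees on its length or cost are stated in terms of invariants such as the multiplicity or the depth of the zero, and these grow with $n$. For the gradient of $\sum_i x_i^4$ they are $3^n$ and $2n$. For the gradient of $\|x\|^4$, $n\ge2$, the complex zero is not isolated.

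We measure the degeneracy of a stationary point $x^*$ by an integer $p\ge1$ such that, for some $c>0$,

$$\|g(x)\|\ge c\,\|x-x^*\|^p\qquad\text{for all real } x \text{ near } x^*. \tag{2}$$

Both examples above have $p=3$ for every $n$. By the Łojasiewicz inequality (see [1]), every isolated stationary point of a real-analytic function satisfies (2) for some $p$.

We show that $p$ stages of deflation, with one random direction for each, always suffice under (2). No further regularity condition is needed. The resulting method is globally convergent and finds the structure of the singularity by itself. It converges quadratically, with a number of Hessians per iteration bounded in terms of $p$ alone. To our knowledge, no earlier method has this guarantee. We also treat non-isolated stationary points of analytic functions, and we reduce the cost to a polynomial in $p$ in convex basins.

Several ingredients are borrowed. Alternating differentiation with elimination of variables is close to Lecerf [12], and to maximal contact in the resolution of singularities (see [11]). Random vectors are used for deflation in [13]. The bound on the number of stages comes from a classical property of degenerate Hessians (see [7, 9]).

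Section 2 describes the algorithms and Section 3 proves their convergence. Section 4 gives examples, and Section 5 concludes.

## 2 The algorithm

An *evaluation* means computing $f$, $g$ and $H$ at one point. We write $g_k=g(x_k)$ and $H_k=H(x_k)$. The subvector of $x$ with indices in $J$ is $x_J$, and $\partial_\xi$ is the derivative along $\xi$. The vectors $\xi_1,\xi_2,\dots\in\mathbb R^n$ are independent and standard normal. Each is drawn once and then kept fixed.

The first subproblem is the usual one,

$$\min_{\|s\|\le\Delta}\ Q_k(s)=g_k^Ts+\tfrac12s^TH_ks .$$

Let $s(\Delta)$ be the step of the truncated conjugate gradient method [16]. It is at least as good as the Cauchy step, so

$$-Q_k(s(\Delta))\ge\tfrac12\|g_k\|\min\{\Delta,\ \|g_k\|/\|H_k\|\}. \tag{3}$$

When a trial step fails, we backtrack along the conjugate gradient path. Constants $\eta\in(0,1)$ and $0<\Delta_0\le\Delta_{\max}$ are given.

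**Algorithm 2.1** (Trust-region step)

*Step 1.* Set $\Delta:=\max\{\Delta_k,\|g_k\|\}$.

*Step 2.* While $f(x_k+s(\Delta))>f(x_k)+\eta Q_k(s(\Delta))$, halve $\Delta$.

*Step 3.* Set $x_{k+1}:=x_k+s(\Delta)$ and $\Delta_{k+1}:=\min\{2\Delta,\Delta_{\max}\}$.

We first describe the second subproblem as if a stationary point $x^*$ were known. Put

$$F_1=\tfrac12\|g\|^2,\qquad J_1=\{1,\dots,n\}.$$

At stage $j$ we have a function $F_j$ of the variables with indices in $J_j$. With $\xi=(\xi_j)_{J_j}$, define

$$\varphi_j=\partial_\xi^{\,2j-2}F_j,\qquad A_j=\nabla^2\varphi_j(x^*_{J_j}).$$

Scan the columns of $A_j$ in order, and keep each column that is not in the span of those already kept. Let $I_j$ be the set of kept indices, and let $J_{j+1}=J_j\setminus I_j$. Split the variables accordingly as $y=(u,v)$. We eliminate $u=c_j(v)$ and define the next function by

$$\nabla_u\varphi_j(c_j(v),v)=0,\qquad F_{j+1}(v)=F_j(c_j(v),v). \tag{4}$$

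Lemma 3.3 shows that this is well defined near $x^*$. If $I_j$ is empty, then $F_{j+1}=F_j$. If $J_j$ is empty, the remaining stages do nothing.

The derivatives of $F_{j+1}$ have a simple form. Put $B=\nabla^2\varphi_j(y)$ and

$$Z=\begin{pmatrix}-B_{uu}^{-1}B_{uv}\\ I\end{pmatrix},\qquad
\lambda=\begin{pmatrix}B_{uu}^{-1}\nabla_uF_j(y)\\ 0\end{pmatrix}. \tag{5}$$

At $y=(c_j(v),v)$ we have

$$\nabla F_{j+1}=Z^T\nabla F_j,\qquad
\nabla^2F_{j+1}=Z^T\big(\nabla^2F_j-\partial_\lambda\nabla^2\varphi_j\big)Z. \tag{6}$$

Indeed, $Z$ is the Jacobian of $v\mapsto(c_j(v),v)$. With $\lambda$ frozen, the function $F_j-\lambda^T\nabla\varphi_j$ equals $F_j$ on the graph of $c_j$, and its $u$-gradient vanishes at $y$. The chain rule applied to it gives (6). Thus a Hessian is differentiated in only one direction, and no tensor has to be formed.

We approximate these objects by three recursive routines. They use the current point $x$, the index sets, and a number $\nu>0$ that estimates $\|x-x^*\|$. An integer $q\ge1$ requests accuracy $O(\nu^q)$, and in each routine $h=\nu^q$. The routine $E_j$ approximates $(\nabla F_j,\nabla^2F_j)$, the routine $D_j$ approximates $(\nabla\varphi_j,\nabla^2\varphi_j)$, and $S_j$ solves the equation in (4).

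- $E_1(y,q)$ returns $H(y)g(y)$ and $H(y)^2+[H(y+hg(y))-H(y)]/h$.
- $D_j(y,q)$ returns the forward difference
$$h^{-(2j-2)}\sum_{i=0}^{2j-2}(-1)^i\binom{2j-2}{i}\,E_j\big(y+ih\xi,\ (2j-1)q\big).$$
- $S_j(v,q)$ starts from $u=x_{I_j}$ and makes $\lceil\log_2q\rceil$ Newton steps $u:=u-B_{uu}^{-1}b_u$, where $(b,B)=D_j((u,v),q)$. It returns $(u,v)$.
- $E_{j+1}(v,q)$ computes $y=S_j(v,q)$, the pair $(a,G)=E_j(y,q)$, and the matrix $B$ of $D_j(y,2q)$. It forms $Z$ and $\lambda$ by (5), with $a$ in place of $\nabla F_j$, and computes the matrix $B'$ of $D_j(y+h\lambda,2q)$. It returns $Z^Ta$ and $Z^T\big(G-(B'-B)/h\big)Z$.

**Algorithm 2.2** (Deflated Newton step, with input $x,\nu,r,q$)

*Step 1. Choose the index sets.* For $j=1,\dots,r$, scan the columns of the matrix returned by $D_j(x_{J_j},1)$. Keep a column if its distance from the span of those already kept exceeds $\sqrt\nu$. This defines $I_j$ and $J_{j+1}$.

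*Step 2. Substitute back.* Set $v:=x_{J_{r+1}}$. For $j=r,\dots,1$, set $v:=S_j(v,q)$. Return $v$.

If a singular linear system is met, the step fails. The main algorithm tries increasing values of $r$ and takes a trust-region step only if none succeeds. The number of trials is limited by any function $\omega$ with $\omega(t)\to\infty$ as $t\downarrow0$. The growth may be arbitrarily slow.

**Algorithm 2.3** (A trust-region method with two subproblems)

*Step 1. Initialization.* Choose $x_0$ and set $k:=0$.

*Step 2. Deflated Newton trials.* If $g_k=0$, stop. For the integers $1\le r\le\omega(\|g_k\|)$ in increasing order, compute $z$ by Algorithm 2.2 with $x=x_k$, $\nu=\|g_k\|^{1/r}$ and $q=2r+1$. As soon as

$$\|g(z)\|\le\|g_k\|^2,\qquad \|z-x_k\|\le\sqrt\nu,\qquad f(z)\le f(x_k)-r\|g_k\|^3, \tag{7}$$

set $x_{k+1}:=z$, $\Delta_{k+1}:=\Delta_k$ and go to Step 4.

*Step 3. Trust-region step.* Compute $x_{k+1}$ and $\Delta_{k+1}$ by Algorithm 2.1.

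*Step 4.* Set $k:=k+1$ and go to Step 2.

For non-isolated stationary points we keep the index sets fixed while the steps succeed, and return to the trust-region iterate after a failure. This resembles the watchdog technique [2].

**Algorithm 2.4** (Nonmonotone variant)

Generate $x_0,x_1,\dots$ by Algorithm 2.1 alone, stopping if $g_k=0$. Before leaving $x_k$, make the following *excursion* for each pair of integers $1\le r,i\le k$.

*Step 1.* Set $y_0:=x_k$ and $\nu_0:=2^{-i}$. Choose index sets by Step 1 of Algorithm 2.2 with input $y_0,\nu_0,r$.

*Step 2.* For $l=0,1,\dots$, compute $y_{l+1}$ by Step 2 of Algorithm 2.2 with input $y_l,\nu_l,r$ and $q=3$, and set $\nu_{l+1}:=\nu_l^2$. Abandon the excursion if a computation fails or if one of the following is violated:

$$\|g(y_{l+1})\|\le\nu_{l+1},\qquad \|y_{l+1}-y_l\|\le\sqrt{\nu_l},\qquad f(y_{l+1})\le f(x_k)+\nu_{l+1}. \tag{8}$$

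In a convex basin the curved graphs (4) can be replaced by subspaces, and the recursion disappears. For a symmetric matrix $A$, let $W(A)$ be the orthogonal projector onto the span of its eigenvectors with eigenvalues greater than $\sqrt\nu$. Let $A^\dagger$ be the inverse of $A$ on that span, extended by zero on the orthogonal complement.

**Algorithm 2.5** (Step for convex basins, with input $x,\nu,r$)

Make the following *sweep* $\lceil\log_2(2r+1)\rceil$ times, and return $x$.

*Step 1.* Set $\Pi:=I$.

*Step 2.* For $j=1,\dots,r$, let $b(\cdot)$ and $B(\cdot)$ be the forward difference quotients of order $2j-2$ of $g$ and $H$ along $\Pi\xi_j$, with step $\nu^2$. Set $x:=x-(\Pi B(x)\Pi)^\dagger b(x)$. Then, with the new $x$, set $\Pi:=\Pi-W(\Pi B(x)\Pi)$.

*Step 3.* Set $\nu:=\nu^2$.

## 3 Convergence

Throughout this section **$f$ is infinitely differentiable and the level set $\{x:f(x)\le f(x_0)\}$ is bounded**. We leave aside runs that stop with $g_k=0$.

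**Theorem 3.1.** *There is $\kappa>0$ such that every step of Algorithm 2.1 satisfies*

$$f(x_k)-f(x_{k+1})\ge\kappa\|g_k\|^2. \tag{9}$$

*For every choice of the directions, the iterates of Algorithm 2.3 satisfy $g_k\to0$. So do those of Algorithm 2.1 alone.*

*Proof.* All iterates lie in the level set. Hence they and all trust-region trial points lie in a fixed ball, on which $\|H\|\le L$ for some $L>0$. Therefore

$$|f(x_k+s(\Delta))-f(x_k)-Q_k(s(\Delta))|\le L\Delta^2 .$$

By (3), the backtracking stops once $\Delta\le(1-\eta)\|g_k\|/(2L)$. The final radius is thus at least $\min\{1,(1-\eta)/(4L)\}\|g_k\|$, and (3) gives (9). By (7) and (9), the series $\sum_k\min\{\kappa\|g_k\|^2,\|g_k\|^3\}$ converges. □

The local analysis rests on the following classical fact (see [7, 9]). We include its short proof.

**Lemma 3.2.** *Let $P$ be a homogeneous polynomial of degree $d\ge2$, and let $\xi$ be a point at which $\nabla^2P$ has its largest rank. Then $P$ vanishes on the kernel of $\nabla^2P(\xi)$. Almost every $\xi$ is such a point.*

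*Proof.* The rank is constant near $\xi$. By the constant rank theorem, $\nabla P$ maps a neighborhood of $\xi$ onto a submanifold $Y$, whose tangent space at $\nabla P(y)$ is the range of $\nabla^2P(y)$. The fiber through $\xi$ is a submanifold whose tangent space at $y$ is $\ker\nabla^2P(y)$.

Since the Hessian is symmetric, this kernel is the orthogonal complement of the tangent space of $Y$ at $\nabla P(y)=\nabla P(\xi)$. It is therefore the same at every point of the fiber. So near $\xi$ the fiber is the affine space $\xi+\ker\nabla^2P(\xi)$.

For $w$ in the kernel we obtain $\nabla P(\xi+tw)=\nabla P(\xi)$ for small $t$. The coefficient of $t^{d-1}$ gives $\nabla P(w)=0$, and Euler's identity gives $P(w)=0$. Finally, the points of smaller rank lie in the zero set of a nonzero minor, which has measure zero. □

The next lemma shows that each stage raises the order of vanishing by two, however many variables remain.

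**Lemma 3.3.** *Let $x^*$ be a stationary point. With probability one, all stages (4) are well defined near $x^*$, and each $F_j$ is smooth and nonnegative, with*

$$F_j(y)=O\big(\|y-x^*_{J_j}\|^{2j}\big). \tag{10}$$

*Let $\mathcal M_r$ be the set of $z$ near $x^*$ with $z_{I_j}=c_j(z_{J_{j+1}})$ for all $j\le r$. It is a smooth graph through $x^*$ over a ball in the variables $J_{r+1}$. Moreover:*

*(a) if (2) holds, then $J_{p+1}$ is empty and $\mathcal M_p=\{x^*\}$;*

*(b) if $f$ is real-analytic, then for some $r$ all points of $\mathcal M_r$ are stationary.*

*Proof.* Take $x^*=0$. Relation (10) holds for $j=1$. Suppose that it holds for $j$, and let $P$ be the Taylor term of degree $2j$ of $F_j$, possibly zero. Then

$$\nabla\varphi_j(0)=0,\qquad A_j=(2j-2)!\,\nabla^2P(\xi).$$

The polynomial $P$ depends only on $\xi_1,\dots,\xi_{j-1}$. Conditionally on these, Lemma 3.2 applies with probability one, so $P$ vanishes on $\ker A_j$.

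The columns of $A_j$ indexed by $I_j$ are a basis of its range. By symmetry, the corresponding rows span its row space. Hence $A_jw=0$ if and only if $(A_jw)_{I_j}=0$. Applying this to $w=(u,0)$ and using the independence of the columns shows that $(A_j)_{uu}$ is nonsingular.

The implicit function theorem now gives a smooth $c_j$ with $c_j(0)=0$. The Jacobian $Z_0$ of $v\mapsto(c_j(v),v)$ at $0$ has its range in $\ker A_j$. Consequently

$$F_{j+1}(v)=P(Z_0v)+O(\|v\|^{2j+1})=O(\|v\|^{2j+1}).$$

Since $F_{j+1}\ge0$, its Taylor term of the odd degree $2j+1$ must vanish as well. This proves (10) for $j+1$.

Back substitution shows that $\mathcal M_r$ is a smooth graph and that

$$F_{r+1}(z_{J_{r+1}})=\tfrac12\|g(z)\|^2\qquad(z\in\mathcal M_r). \tag{11}$$

Under (2), this gives $F_{p+1}(v)\ge\frac12c^2\|v\|^{2p}$. That contradicts (10) unless no variables remain, which proves (a).

For (b), the decreasing sets $J_j$ are constant for $j\ge r+1$, for some $r\ge1$. Then $F_j=F_{r+1}$ for all these $j$, so $F_{r+1}$ vanishes to infinite order by (10). It is analytic by the analytic implicit function theorem, and hence identically zero. Now use (11). □

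We next show that Algorithm 2.2 reproduces this construction without knowing $x^*$.

**Lemma 3.4.** *Fix a stationary point $x^*$, directions for which Lemma 3.3 holds, integers $r,q\ge1$, and $K>0$. There are $C,\bar\nu>0$ and a neighborhood $U$ of $x^*$ such that the following hold for $0<\nu\le\bar\nu$.*

*(a) If $\|x-x^*\|\le K\nu$, Step 1 of Algorithm 2.2 finds the exact sets $I_1,\dots,I_r$.*

*(b) Let $z\in\mathcal M_r\cap U$, $\|x-z\|\le K\nu$ and $x_{J_{r+1}}=z_{J_{r+1}}$. With the exact sets, Step 2 returns a point within $C\nu^q$ of $z$.*

*For any input with $q\le2r+1$, Algorithm 2.2 uses at most $(2r)^{O(r)}$ evaluations and $(2r)^{O(r)}n^3$ other operations. The constants in these two bounds are absolute.*

*Proof.* Choose $U$ so small that, for $j\le r$, the derivatives of $F_j$, $\varphi_j$, $c_j$ that occur below, and the inverse of $(\nabla^2\varphi_j)_{uu}$, are bounded within a fixed distance of the projections of $U$. All $O(\cdot)$ estimates are then uniform in $z\in\mathcal M_r\cap U$.

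Suppose that $x=z+O(\nu)$ and that the index sets used are exact. We claim that each routine called with accuracy parameter $q'$ has error $O(\nu^{q'})$, provided that its argument is within $O(\nu)$ of the corresponding subvector of $z$. This holds for $E_1$, because $\nabla F_1=Hg$ and $\nabla^2F_1=H^2+\partial_gH$. Assume that it holds for $E_j$, and put $h=\nu^{q'}$.

In $D_j$ the truncation error is $O(h)$. The errors of $E_j$ contribute $O(h^{2j-1})/h^{2j-2}=O(h)$. So the claim holds for $D_j$.

In $S_j$ the initial error is $O(\nu)$, since $c_j(v)=z_{I_j}+O(\nu)=x_{I_j}+O(\nu)$. An approximate Newton step changes an error $e=O(\nu)$ into $O(e^2+h)$. After $t$ steps the error is $O(\nu^{\min\{2^t,q'\}})$, which proves the claim for $S_j$.

In $E_{j+1}$ the computed $y$ is thus within $O(h)$ of $(c_j(v),v)$. The right sides of (6), with $Z$ and $\lambda$ given by (5), are smooth functions of $y$, so this changes them by $O(h)$. The computed $a,G,Z,\lambda$ have errors $O(h)$. The matrices $B$ and $B'$ have errors $O(h^2)$, so

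$$(B'-B)/h=\partial_\lambda\nabla^2\varphi_j(y)+O(h).$$

All arguments of the inner calls remain within $O(\nu)$ of the subvectors of $z$. This completes the induction.

For (a), take $z=x^*$ and suppose that $I_1,\dots,I_{j-1}$ are exact. The matrix scanned at stage $j$ is then $A_j+O(\nu)$. Suppose also that the columns kept so far are the correct ones. They are independent in $A_j$, so the distance of the next column from their span differs by $O(\nu)$ from its value for $A_j$. That value is either zero or a fixed positive number. For small $\nu$ the threshold $\sqrt\nu$ separates these cases, and (a) follows by induction.

Part (b) follows from the claim for $S_r,\dots,S_1$ and the Lipschitz continuity of the $c_j$.

It remains to count. Passing from one stage to the stage below multiplies the accuracy parameter by at most $4r$, so no parameter exceeds $(4r)^{r+1}$. Each $S_j$ therefore makes at most $\ell=O(r\log2r)$ Newton steps. A call of $E_{j+1}$ makes at most $2r(\ell+2)$ calls of $E_j$. So do the calls of $D_j$ and $S_j$ made directly by Algorithm 2.2, taken together. Finally, $E_1$ needs two evaluations, and each matrix operation or column scan costs $O(n^3)$. The bounds follow. □

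We can now prove the main result.

**Theorem 3.5.** *With probability one the following holds. If the iterates of Algorithm 2.3 have a limit point $x^*$ that satisfies (2), then $x_k\to x^*$ R-quadratically, and*

$$\|g_{k+1}\|\le\|g_k\|^2$$

*for all sufficiently large $k$. Each of these iterations uses at most $(2p)^{O(p)}$ evaluations and $(2p)^{O(p)}n^3$ other operations.*

*Proof.* By Theorem 3.1, $x^*$ is stationary. Stationary points that satisfy (2) are isolated, so there are countably many. With probability one, Lemma 3.3 therefore holds at all of them simultaneously. Fix such directions.

Let (2) hold for $\|x-x^*\|\le\rho$, and put

$$N=\{x:\ \|x-x^*\|\le\rho,\ \|g(x)\|\le\gamma\},$$

where $\gamma\in(0,\frac12]$ will be taken small. This is a neighborhood of $x^*$, so it contains an iterate.

Let $x_k\in N$ and $\nu=\|g_k\|^{1/p}$. By (2), $\|x_k-x^*\|\le c^{-1/p}\nu$. For small $\gamma$ we have $\omega(\|g_k\|)\ge p$. By Lemmas 3.3(a) and 3.4, the trial point $z$ for $r=p$ satisfies

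$$\|z-x^*\|\le C\nu^{2p+1}=C\nu\|g_k\|^2. \tag{12}$$

Since $g(x^*)=0$, it follows for small $\gamma$ that

$$\|g(z)\|\le\|g_k\|^2,\qquad\|z-x_k\|\le\sqrt\nu,\qquad f(z)\le f(x^*)+\|g_k\|^3. \tag{13}$$

Suppose that no trial with $r\le p$ is accepted. Then $x_{k+1}$ comes from a trial with $r\ge p+1$ or from Algorithm 2.1. If $\gamma\le\kappa/(p+1)$, then in both cases (7) or (9) gives

$$f(x^*)\le f(x_{k+1})\le f(x_k)-(p+1)\|g_k\|^3 .$$

The first inequality holds because the function values decrease and $x^*$ is a limit point. Together with (13), this shows that the trial $r=p$ satisfies (7), a contradiction.

Hence a trial with $r\le p$ is accepted. By (7), $\|g_{k+1}\|\le\|g_k\|^2$ and

$$\|x_{k+1}-x^*\|\le\gamma^{1/(2p)}+(\gamma/c)^{1/p}\le\rho$$

for small $\gamma$. Thus $x_{k+1}\in N$, and the argument applies to all later iterations. The rate for $x_k$ follows from $\|x_k-x^*\|\le(\|g_k\|/c)^{1/p}$. The cost follows by summing the bounds of Lemma 3.4 over $r\le p$. □

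**Corollary 3.6.** *If $f$ is real-analytic and its stationary points in the level set are isolated, then with probability one Algorithm 2.3 converges to one of them, and $\|g_{k+1}\|\le\|g_k\|^2$ for all large $k$.*

*Proof.* A limit point exists and is stationary by Theorem 3.1. The Łojasiewicz inequality [1] states that near an isolated zero, the norm of an analytic map is at least a constant times a power of the distance to that zero. Thus (2) holds. □

The limit may be a saddle point. One can add to (7) the requirement that the least eigenvalue of $H(z)$ be at least $-\nu$. By (12), Theorem 3.5 then remains valid for limit points with $H(x^*)$ positive semidefinite.

For analytic functions the assumption of isolation can also be removed.

**Theorem 3.7.** *Let $f$ be real-analytic. With probability one, Algorithm 2.4 reaches, after finitely many evaluations, an excursion that is never abandoned. This excursion converges R-quadratically to a stationary point in the level set, with a bounded number of evaluations per step. In particular, a point with $\|g\|\le\varepsilon$ is found in $O(\log\log(1/\varepsilon))$ evaluations as $\varepsilon\to0$, with a constant that depends on the problem and the directions.*

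*Proof.* Consider first any excursion that is never abandoned. Since $\nu_l=\nu_0^{2^l}$, conditions (8) show that $y_l$ converges to a point $y^*$ with

$$\|y_l-y^*\|=O(\sqrt{\nu_l}),\qquad g(y^*)=0,\qquad f(y^*)\le f(x_0).$$

Its cost per step is bounded by Lemma 3.4. Only finitely many excursions precede a given one. It is therefore enough to exhibit one triple $(k,r,i)$ whose excursion, if reached, is never abandoned.

The sequence $\{x_k\}$ of Algorithm 2.1 does not depend on the directions. Fix a limit point $x^*$, which is stationary by Theorem 3.1. With probability one, Lemma 3.3(b) gives an $r$ such that $\mathcal M_r$ consists of stationary points. Since $\mathcal M_r$ is a connected manifold, $f=f(x^*)$ on it.

Choose $K\ge1$ with the following property. For $x$ near $x^*$, the point $z\in\mathcal M_r$ with $z_{J_{r+1}}=x_{J_{r+1}}$ satisfies $\|x-z\|\le K\|x-x^*\|$. Apply Lemma 3.4 with this $K$ and $q=3$. Choose $i$ large, and then $k\ge\max\{r,i\}$ with $\|x_k-x^*\|\le\nu_0=2^{-i}$. Let $z$ correspond to $x_k$.

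The excursion finds the exact index sets and never changes the variables in $J_{r+1}$. We have $\|y_0-z\|\le K\nu_0$. Whenever $\|y_l-z\|\le K\nu_l$, Lemma 3.4(b) gives

$$\|y_{l+1}-z\|\le C\nu_l^3\le\nu_{l+1},$$

so this holds for all $l$. Consequently

$$\|g(y_{l+1})\|=O(\nu_l^3),\qquad\|y_{l+1}-y_l\|=O(\nu_l),\qquad f(y_{l+1})=f(x^*)+O(\nu_l^6),$$

with constants independent of $i$, $k$ and $l$. Since $f(x^*)\le f(x_k)$, conditions (8) hold for every $l$ if $i$ is large enough. □

Finally we return to convex basins.

**Theorem 3.8.** *Use Algorithm 2.5 in place of Algorithm 2.2 in Algorithm 2.3. With probability one, the convergence statements of Theorem 3.5 hold for every limit point $x^*$ that satisfies (2) and near which $f$ is convex. Each sufficiently late iteration uses $O(p^3\log2p)$ evaluations.*

*Proof.* A sweep uses $\sum_{j\le r}2(2j-1)=2r^2$ evaluations, which gives the cost once $r\le p$. The proof of Theorem 3.5 uses the trial step only through (12). It is therefore enough to show that a sweep with $r=p$ reduces an error $O(\nu)$ to $O(\nu^2)$.

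Take $x^*=0$ and $f(0)=0$. By convexity, $f\ge0$ near $0$. With a local bound $L$ on $\|H\|$, we have $0\le f(x-g(x)/L)\le f(x)-\|g(x)\|^2/(2L)$. Hence (2) gives $f(x)\ge c^2\|x\|^{2p}/(2L)$.

We define subspaces $V_j$, with orthogonal projectors $\Pi_j$, such that $f(y)=O(\|y\|^{2j})$ on $V_j$. Put $V_1=\mathbb R^n$. Given $V_j$, let $P$ be the Taylor term of degree $2j$ of $f$ on $V_j$, let $\zeta=\Pi_j\xi_j$, and put

$$T=\Pi_j\,\partial_\zeta^{2j-2}H(0)\,\Pi_j,\qquad V_{j+1}=V_j\cap\ker T .$$

With probability one, $P$ vanishes on $V_{j+1}$ by Lemma 3.2. Since $f\ge0$, the next odd term vanishes there too, so $f(y)=O(\|y\|^{2j+2})$ on $V_{j+1}$. The lower bound on $f$ gives $V_{p+1}=\{0\}$.

Convexity gives one more identity. The polynomial $P(y)=\lim_{t\to0}f(ty)/t^{2j}$ is convex, so $T$ is positive semidefinite. For $y\in V_j$ and $w\in V_{j+1}$, the convex function $t\mapsto P(y+tw)$ is bounded above by $\frac12P(2y)$, and hence is constant. Therefore, for small $y\in V_j$,

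$$0\le w^TH(y)w=\frac{f^{(2j+1)}(0)[w,w,y,\dots,y]}{(2j-1)!}+O(\|y\|^{2j}).$$

The first term on the right is odd in $y$, so it vanishes. By polarization,

$$\Pi_j\,\partial_v\partial_\zeta^{2j-2}H(0)\,\Pi_{j+1}=0\qquad\text{for all }v\in V_{j+1}. \tag{14}$$

We claim that at the start of stage $j$ of the sweep,

$$x=O(\nu),\qquad x-\Pi_jx=O(\nu^2),\qquad\Pi=\Pi_j+O(\nu^2). \tag{15}$$

This is clear for $j=1$. If it holds for $j$, Taylor's formula gives

$$\Pi B(x)\Pi=T+O(\nu),\qquad\Pi b(x)=Tx+O(\nu^2).$$

For small $\nu$, exactly $\operatorname{rank}T$ eigenvalues exceed $\sqrt\nu$, and they are bounded away from zero. Hence $(\Pi B(x)\Pi)^\dagger=T^++O(\nu)$, where $T^+$ is the pseudoinverse. Since $T^+T=\Pi_j-\Pi_{j+1}$, the new point is $v+O(\nu^2)$, with $v=\Pi_{j+1}x=O(\nu)$.

At the new point the algorithm forms the matrix

$$A=T+\Pi_j\,\partial_v\partial_\zeta^{2j-2}H(0)\,\Pi_j+O(\nu^2).$$

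Put $W_0=\Pi_j-\Pi_{j+1}$. By (14), $A(I-W_0)=O(\nu^2)$. Thus

$$W(A)(I-W_0)=A^\dagger A(I-W_0)=O(\nu^2).$$

The orthogonal projectors $W(A)$ and $W_0$ have equal rank, so $\|W(A)-W_0\|=\|W(A)(I-W_0)\|$. The new $\Pi$ is therefore $\Pi_{j+1}+O(\nu^2)$, which proves (15) for $j+1$. For $j=p+1$, (15) says that $x=O(\nu^2)$. □

## 4 Examples

We report no numerical experiments. The following examples can be checked by hand.

**All $p$ stages can be needed.** Near the origin let $f=\sum_{j=1}^px_j^{j+1}/(j+1)$. Then (2) holds with exponent $p$, and $F_j=\frac12\sum_{i\ge j}x_i^{2i}$. Stage $j$ eliminates only $x_j$. So the bound of Lemma 3.3(a) is attained.

**A curved valley.** Let $f=(x_2-x_1^2)^2+x_1^{p+1}$, with $p\ge3$ odd. This function is not convex in any neighborhood of its minimizer. The first stage eliminates $x_2$ and gives

$$c_1(x_1)=x_1^2+\frac{(p+1)x_1^{p+1}}{1+4x_1^2},\qquad F_2(x_1)=\frac{(p+1)^2x_1^{2p}}{2(1+4x_1^2)} .$$

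Stages $2,\dots,p-1$ eliminate nothing. Stage $p$ applies Newton's method to $F_2^{(2p-1)}$, which has a simple zero at the origin.

**Convex quartics.** Let $f$ be a sum of squares and fourth powers of linear forms whose only common zero is the origin. Powell's singular function POWELLSG, tested in [18] with $n=1000$, is of this kind. Near the origin $f(x)\ge c\|x\|^4$, and convexity gives (2) with $p=3$. The trials $r=1,2,3$ of Algorithm 2.5 cost $4$, $24$ and $54$ evaluations. Including the three tests (7), each late iteration squares the gradient norm with at most $85$ evaluations, for every $n$ and every rank of $H(0)$.

## 5 Conclusions

A trust-region method with two subproblems does not need a nonsingular Hessian to converge quadratically. For a smooth function with a bounded level set, the error bound (2) at a limit point is enough, with probability one. The number of Hessians in each late iteration is bounded in terms of the exponent alone, and by a polynomial in that exponent in a convex basin. For analytic functions, the nonmonotone variant needs no assumption on the stationary points.

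The results have three limitations. The iteration at which the fast rate begins depends on $f$, $n$ and the directions. The nested differences are analyzed in exact arithmetic and are not suited to fixed precision. At non-isolated stationary points we prove that the number of stages is finite, but give no bound for it. We also do not know whether a cost polynomial in $p$ is possible without convexity.
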